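# The Key Rate of Opacity-Enforcing Non-deterministic Supervisors Exists and Is Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Yin and Li showed that a supervisor with hidden non-deterministic choices can enforce opacity where no deterministic supervisor can. We determine, to leading order, how much secret randomness this takes. We use their model: a finite plant, current-state opacity, and an intruder that sees the same events as the supervisor and knows its policy but not its choices. Whenever opacity is enforceable, the shortest secret key that protects the first $T$ observations has $hT+o(T)$ bits. The best guaranteed probability of permitting an innocent explanation is $2^{-hT+o(T)}$, with the same $h$. The number $h$ can be computed to any precision. So can the optimal rate at which a supervisor that runs forever consumes secret bits, and a finite-state supervisor within any tolerance of that rate can be synthesized. Exact comparison is impossible: whether $h\le 1$ is undecidable. The positive results rest on a scale-invariance theorem for two-player games in which costs are inherited along branches. We make no claim of efficiency.

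## I. Introduction

A discrete-event system is opaque if an observer can never be sure that it is in a secret state [2], [3]. Every observation must have an innocent explanation. When a plant fails this test, a supervisor may restrict it. If the control policy is public, the innocent explanations must themselves be permitted by the supervisor, and this makes synthesis difficult [4]–[6].

Xie, Yin and Li [1] let the supervisor choose privately among several decisions. They proved that this is strictly more powerful than deterministic control, and gave a complete synthesis algorithm. Their purpose was to strengthen plausible deniability by tossing coins. Their criterion, however, only records which outcomes are possible. It does not say how many secret coins are needed, or how likely the coins are to permit the explanation on which opacity depends.

In this paper we answer both questions to leading order, for every plant on which the problem of [1] is solvable.

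1. The minimum key length for $T$ observations is $hT+o(T)$, and the optimal deniability is $2^{-hT+o(T)}$. The *key rate* $h$ is computable to any precision (Theorem 2).
2. The optimal bit rate of a supervisor that must work forever is also computable to any precision. Finite-state supervisors approach it and can be synthesized (Theorem 3).
3. It is undecidable whether $h\le1$ (Theorem 4).

The optimization ranges over all supervisors, with arbitrary memory and arbitrary closed-loop behavior. This is the source of the difficulty. Each key value supplies explanations, but also generates observations that need explaining. Moreover, the probabilities of different explanations can differ by unbounded factors, so the information state is infinite. Even the existence of a rate needs proof, since finite-horizon values of games with hidden information can fail to converge [7].

We reduce the problem to a game whose costs accumulate along branches that split and die. Our main technical result is that its normalized value converges with a computable modulus (Theorem 1). The proof plays an optimal strategy for a short horizon against an opposing optimal strategy for a long horizon. It repeatedly rewinds the short play so that the two plays stay proportional.

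Several lines of work are close to ours. Quantitative opacity of stochastic plants is studied in [8], [9]; here the plant is non-probabilistic and the randomness belongs to the supervisor. Population control [10] and explorability [11] ask whether a bounded number of simultaneous runs of an automaton suffices. Stochastic resolvability [12] asks whether a memoryless random choice of run succeeds with probability bounded below. These works concern boundedness, whereas we compute the growth rate.

The closest predecessor of Theorem 1 is the approximation theorem of Colcombet and Daviaud for distance automata [13]. Daviaud, Guillon and Merlet [14] used it to approximate the tropical joint spectral radius, and showed that exact comparison is undecidable. In those problems one player chooses the whole word. Theorem 1 has two opposing players. Related mean-payoff games with imperfect information are undecidable [15]. Our proof borrows cycle erasure from [16], vector balancing from [17], and the ordering of branches from [18].

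Section II fixes the model and Section III formulates the problem. Section IV reduces it to a game, which Section V analyzes. Section VI derives the main results, and Section VII concludes.

## II. Preliminaries

### A. System Model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and secret states $X_S\subseteq X$. The observable events are $\Sigma_o\ne\emptyset$, and $P$ is the projection onto them. A decision is a set $\gamma\subseteq\Sigma$ containing every uncontrollable event, and $\Gamma$ is the set of decisions.

For $m\subseteq X$, let $U\!R_\gamma(m)$ be the set of states reachable from $m$ by unobservable events of $\gamma$. Let $N\!X_\sigma(m)$ be the set of $\sigma$-successors of $m$. We write $\epsilon$ for the empty string and $\Sigma_o^{\le T}$ for the strings of length at most $T$. Logarithms are binary and $\|\cdot\|$ is the maximum norm.

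### B. Supervisory Control

A deterministic supervisor is a map $S:\Sigma_o^*\to\Gamma$. Its closed-loop language $\mathcal L(S/G)$ consists of the plant strings in which each event is enabled by the decision for the preceding observation. Put

$$O(S)=P(\mathcal L(S/G)),\qquad I(S)=\{P(t):t\in\mathcal L(S/G),\ \delta(x_0,t)\notin X_S\}.$$

These are the observations that $S$ generates and those for which it permits an innocent explanation.

A non-deterministic supervisor [1] assigns a nonempty set of decisions to each history of observations and past decisions. We treat it as a nonempty set $\mathcal S$ of deterministic supervisors. Given $\mathcal S$, allow after each history the decisions of the members that agree with that history. Conversely, given a non-deterministic supervisor, take all deterministic supervisors that always select an allowed decision. In both directions the closed-loop language is $\bigcup_{S\in\mathcal S}\mathcal L(S/G)$.

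### C. Opacity

The intruder knows $G$ and $\mathcal S$ and observes $\Sigma_o$. It sees neither the member in use nor its decisions.

**Definition 1.** The set $\mathcal S$ is *opaque up to $T$* if every $s\in\bigcup_{S\in\mathcal S}O(S)$ with $|s|\le T$ belongs to $\bigcup_{S\in\mathcal S}I(S)$. It is *opaque* if this holds for every $T$. The plant is *enforceable* if an opaque set exists.

Enforceability is decidable [1], and we assume it throughout.

## III. Enforcing Opacity using Secret Keys

### A. Motivating Example

**Example 1.** Fix a graph on $\{1,\dots,d\}$ with at least one edge. The plant has non-secret states $0,1,\dots,d$, with $0$ initial, and secret states $\mathsf{sec}$ and $\mathsf{err}$. Its transitions are

$$0\xrightarrow{c_i}i\xrightarrow{o_i}0,\qquad 0\xrightarrow{u}\mathsf{sec}\xrightarrow{o_i}\mathsf{sec},\qquad i\xrightarrow{c_j}\mathsf{err}\xrightarrow{\mathsf{alarm}}\mathsf{err},$$

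where $i\xrightarrow{c_j}\mathsf{err}$ is present when $i$ and $j$ are adjacent. Only the $c_i$ are controllable. Only the $o_i$ and $\mathsf{alarm}$ are observable.

Every string of $o_i$'s can occur through $\mathsf{sec}$. It has an innocent explanation only if $c_i$ was enabled before each $o_i$. While state $0$ is possible, enabling two adjacent events permits an alarm, which reveals the secret. The supervisor must therefore guess each observation by an independent set. No deterministic supervisor can always do so, but a hidden choice of independent sets enforces opacity.

Let $\chi$ be the fractional chromatic number of the graph. Some random independent set contains each vertex with probability at least $1/\chi$. By linear programming duality, some random vertex lies in each independent set with probability at most $1/\chi$. Repeating these choices independently shows that the best guaranteed probability of an innocent explanation for $T$ observations is $\chi^{-T}$. This is the covering exponent familiar from [19]. For the pentagon it is $(2/5)^T$, a loss that Definition 1 does not detect.

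### B. Key Length and Deniability

**Definition 2.** Let $K(T)$ be the least size of a set that is opaque up to $T$. A secret key selects one member. The *key length* is $H(T)=\log K(T)$.

**Definition 3.** Let $\mu$ be a distribution on deterministic supervisors, restricted to $\Sigma_o^{\le T}$. Its *deniability* is the minimum of $\mu\{S:s\in I(S)\}$ over the strings $s\in\Sigma_o^{\le T}$ with $\mu\{S:s\in O(S)\}>0$. Let $\lambda(T)$ be the supremum of the deniability over $\mu$.

Coins tossed online can be tossed in advance, so Definition 3 covers online randomization. The next definition concerns supervisors that have no horizon.

**Definition 4.** A *streaming supervisor of rate $R$* is a family of deterministic supervisors $S_\xi$, indexed by $\xi\in\{0,1\}^{\mathbb N}$, with the following property. For some constant $C$, the decision $S_\xi(s)$ depends only on $s$ and the first $R|s|+C$ bits of $\xi$. Let $R^*$ be the infimum of the rates of opaque streaming supervisors.

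**Problem 1.** Given an enforceable plant, find the exponential rates of $K(T)$ and $\lambda(T)$, and synthesize an opaque streaming supervisor of rate close to $R^*$.

The first two quantities are related by a sampling argument, as in [20].

**Proposition 1.** $-\log\lambda(T)\le H(T)\le-\log\lambda(T)+\log(T+1)+O(1)$, with a computable constant.

*Proof.* The uniform distribution on an optimal set has deniability at least $1/K(T)$. Conversely, take $\mu$ with deniability at least $\lambda(T)/2$, and draw

$$\left\lceil (2/\lambda(T))\ln\bigl(2|\Sigma_o^{\le T}|\bigr)\right\rceil$$

independent samples. By the union bound, with positive probability every observation that is possible under $\mu$ belongs to $I(S)$ for some sample $S$. Up to length $T$, the samples generate no other observations. They are therefore opaque up to $T$. ∎

## IV. Information States and a Game for the Key Length

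### A. Resolvers and Supports

We use the augmented micro-states of [1]. Let $Q$ consist of the pairs $(m,\gamma)$ with $\emptyset\ne m\subseteq X$ and $\gamma\in\Gamma$, together with a state $\bot$. Put $n=|Q|$ and $Q_0=\{(U\!R_\gamma(\{x_0\}),\gamma):\gamma\in\Gamma\}$.

Let $\sigma\in\Sigma_o$. If $\sigma\in\gamma$ and $N\!X_\sigma(m)\neq\emptyset$, the $\sigma$-successors of $(m,\gamma)$ are the pairs $(U\!R_{\gamma'}(N\!X_\sigma(m)),\gamma')$ with $\gamma'\in\Gamma$. In every other case, including the state $\bot$, the only successor is $\bot$.

A *resolver* is a map $\pi:\Sigma_o^*\to Q$ such that $\pi(s\sigma)$ is always a $\sigma$-successor of $\pi(s)$. It has *depth $T$* if it is defined only on $\Sigma_o^{\le T}$. A deterministic supervisor determines a resolver starting in $Q_0$, which records its state estimate and decision and equals $\bot$ outside $O(S)$. Every resolver starting in $Q_0$ arises in this way.

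The *support* of a set of resolvers at $s$ is the set of their values at $s$. A support is *initial* if it is contained in $Q_0$. It is *safe* if it equals $\{\bot\}$ or contains some $(m,\gamma)$ with $m\not\subseteq X_S$. Opacity up to $T$ means precisely that all supports on $\Sigma_o^{\le T}$ are safe.

Call $U'$ a *$\sigma$-successor* of $U$ if each element of $U$ has a $\sigma$-successor in $U'$ and each element of $U'$ has a $\sigma$-predecessor in $U$. A family $\mathcal U$ of nonempty supports is *invariant* if each member has a $\sigma$-successor in $\mathcal U$ for every $\sigma$.

For invariant $\mathcal U$ and $U\in\mathcal U$, let $K_{\mathcal U,U}(T)$ be the least size of a set of resolvers whose support at $\epsilon$ is $U$ and whose supports on $\Sigma_o^{\le T}$ all lie in $\mathcal U$. Such a set exists: choose successive supports $U_s\in\mathcal U$ and take all depth-$T$ resolvers that stay in them. The number $K_{\mathcal U,U}(T)$ is nondecreasing in $T$ and can be found by enumeration.

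Let $\mathcal W$ be the largest invariant family of safe supports. It is obtained from the safe supports by at most $2^n$ rounds of deleting members that lack a successor. A support from which a set of resolvers stays safe for $j$ more observations survives $j$ rounds. Hence, for $T\ge 2^n$,

$$\min_U K_{\mathcal W,U}(T-2^n)\le K(T)\le\min_U K_{\mathcal W,U}(T),\tag{1}$$

where $U$ ranges over the initial supports in $\mathcal W$. There is at least one, by enforceability.

### B. Branching Games

**Definition 5.** A *branching game* has a finite set $\mathcal V$ of positions. Position $v$ has *slots* $0,1,\dots,n_v$, where $1\le n_v\le n$. A round at $v$ is a finite turn-based game of perfect information between Min and Max. Each outcome $e$, called an *edge*, specifies:

- a next position $v'$;
- a nondecreasing *parent map* $g_e$ from the slots of $v'$ to those of $v$;
- a *cost vector* $f_e$, indexed by the slots of $v'$, with entries in $[0,1]$.

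Slot $0$ is a clock: $f_e(0)=1$, and $g_e(i)=0$ exactly when $i=0$. At the start of any round Max may *freeze* the game. Play then moves to a copy of the position and stays there, with identity parent maps and zero costs outside the clock.

We extend parent maps and costs to paths by

$$g_{aa'}=g_a\circ g_{a'},\qquad f_{aa'}=f_a\circ g_{a'}+f_{a'}.\tag{2}$$

Thus $f_a(i)$ is the total cost along the ancestors of slot $i$, and $\|f_a\|=f_a(0)=|a|$. The *payoff* of $a$ is $\max_{i\ge1}f_a(i)$. For a fixed starting position, $V(k)$ denotes the value of the $k$-round game.

### C. Reduction of the Key Length to a Game

Fix an invariant $\mathcal U$ and a block length $\ell\ge1$, and put $B=\lceil\log(2n|\Sigma_o^{\le\ell}|)\rceil$.

A *policy* at $U\in\mathcal U$ assigns to each $q\in U$ a distribution on depth-$\ell$ resolvers starting at $q$. Let $p_u(q,q')$ be the probability that such a resolver is at $q'$ after $u$. We require that

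$$U_u=\{q':p_u(q,q')>0\text{ for some }q\in U\}$$

belong to $\mathcal U$ for every $u\in\Sigma_o^{\le\ell}$. Policies exist by invariance. A policy is *regular* if every positive $p_u(q,q')$ is at least $2^{-B}$.

Every policy can be made regular. For each $q$, select at most $n|\Sigma_o^{\le\ell}|$ resolvers of positive probability that together realize all possible pairs $(u,q')$. Mix the original distribution equally with the uniform distribution on these. The positive entries stay the same, and each keeps at least half its value.

The *block game* has as positions the ordered listings of members of $\mathcal U$, together with their frozen copies. The listed elements occupy the slots $1,2,\dots$. A round at $U$ has three moves.

1. Min chooses a regular policy.
2. Max chooses $u\in\Sigma_o^\ell$.
3. For each $q'\in U_u$, Min chooses a parent $q\in U$ with $p_u(q,q')>0$. The cost of $q'$ is $\lceil-\log p_u(q,q')\rceil/B$.

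The next position lists $U_u$ in the order of the parents, with ties broken in a fixed way. Parent maps are therefore nondecreasing. Only the table of rounded logarithms of a policy matters, so Min has finitely many distinct moves.

**Proposition 2.** For the block game starting at a listing of $U$, and all $k\geq1$,

$$BV(k)-k\log(4n)\le\log K_{\mathcal U,U}(k\ell)\le BV(k)+B+\log(k\ell)+C,$$

where $C$ is computable from $n$ and $|\Sigma_o|$.

*Proof.* For the first inequality, take an optimal set of resolvers. Let $N_s(q)$ count its members that are at $q$ after $s$. When the blocks played so far form $s$, assign to $q$ the uniform distribution on the continuations of these members. This is a policy, with probabilities $p_u$, and Min plays its regularization.

After $u$, Min gives $q'$ a parent $q$ that maximizes $N_s(q)p_u(q,q')$. Then $N_{su}(q')\le nN_s(q)p_u(q,q')$. Regularization and rounding each lose at most one bit. So $B$ times the cost of $q'$ is at most

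$$\log N_s(q)-\log N_{su}(q')+\log(4n).$$

These bounds telescope along every branch, which gives the first inequality.

For the second, fix an optimal strategy of Min. Define a random resolver that starts uniformly in $U$ and, in each block, follows the policy prescribed for the preceding blocks. Its supports lie in $\mathcal U$. Since Max may freeze, every slot has cost at most $V(k)$ at each of the block boundaries. Hence every element of every support on $\Sigma_o^{\le k\ell}$ has probability at least $2^{-BV(k)-B}/n$.

Draw $\lceil n2^{BV(k)+B}\ln(2n|\Sigma_o^{\le k\ell}|)\rceil$ independent samples. With positive probability they hit every element of every such support. They then have exactly these supports, which gives the second inequality. ∎

## V. Scale Invariance of Branching Games

**Theorem 1.** From $|\mathcal V|$, $n$ and a rational $\varepsilon>0$ one can compute $k_0$ such that every branching game with these parameters satisfies

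$$\left|V(k)/k-V(k')/k'\right|\le\varepsilon\qquad\text{for all }k,k'\ge k_0.$$

### A. Coupled Paths

Let $\mathcal A$ and $\mathcal B$ be nonempty prefix-closed sets of paths from a common position. They are *compatible* if, whenever $a\in\mathcal A$ and $b\in\mathcal B$ end at the same position, some edge $e$ has $ae\in\mathcal A$ and $be\in\mathcal B$. The paths consistent with a strategy of Max and those consistent with a strategy of Min are compatible: let the two strategies play one round against each other, each using its own history.

A *pair* $(a,b)\in\mathcal A\times\mathcal B$ consists of two paths with the same final position and with $g_a=g_b$. Its *$r$-error* is $\|f_a-rf_b\|$. Because of the clock, this also bounds the difference between $|a|$ and $r|b|$.

The sets of continuations of the two paths of a pair are again compatible. Appending a pair of continuations gives a pair, and by (2) the $r$-errors at most add.

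A *signature* is a position together with a partition of its slots into intervals. The signature of a path $a$ consists of its final position and the fibers of $g_a$. The two paths of a pair have the same signature. The signature of $aa'$ is a coarsening of that of $a'$. Call a set $Z$ of signatures *closed* if it is closed under coarsening.

We prove the following statement for a decreasing sequence of closed sets, ending with $Z=\emptyset$.

> **Statement $\mathsf P(Z)$.** For each rational $\varepsilon\in(0,1)$ one can compute $N_Z(\varepsilon)\geq1$ with the following property. For all compatible $\mathcal A,\mathcal B$, all $\rho\in(0,1]$ and all real $t\ge N_Z(\varepsilon)$, there is a pair $(a,b)$ with $\rho$-error at most $\varepsilon t$ and $|a|\le3t$, such that $|a|\ge t$ or the signature of $a$ lies in $Z$.

The bound $N_Z(\varepsilon)$ may depend on $|\mathcal V|$ and $n$, but not on $\rho$ or on the edges. If $Z$ contains all signatures, the empty pair proves $\mathsf P(Z)$.

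### B. Construction of an Excursion

The first step produces a pair whose error is small relative to its own length. If the pair is short, its ratio may differ from $\rho$.

**Proposition 3.** Assume $\mathsf P(Z)$, and let $0<\eta\le1/10$ be rational. One can compute $M$ with the following property. For all compatible $\mathcal A,\mathcal B$, all $\rho\in(0,1]$ and all $t>M$, there are a pair $(a,b)$ and a ratio $r\in[\rho,1]$ such that:

1. $1\le|a|\le2t$, and the $r$-error is at most $7\eta|a|$;
2. $r=\rho$ or $|a|\le M$;
3. $|a|\ge t$, or $(a,b)$ ends with a pair $(a',b')$ whose signature is in $Z$ and which satisfies $|a'|\le2\eta|a|$ and $r|b'|\le2\eta|a|$.

We call $(a,b)$ an *excursion* and $(a',b')$ its *ending*.

*Proof.* Put $\ell_0=\lceil N_Z(\eta)/\eta\rceil$. By compatibility, we can start with $a=b$ of length $\ell_0$ and with $r=1$. The length $|a|$ will never fall below $\ell_0$.

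*Steps.* A step applies $\mathsf P(Z)$ to the continuations of $(a,b)$, with accuracy $\eta$, ratio $r$ and target $\eta|a|$. It appends the resulting pair $(a',b')$. In terms of the length $|a|$ before the step, there are two cases.

- If $|a'|<\eta|a|$, the signature of $a'$ is in $Z$, and $r|b'|\le|a'|+\eta^2|a|\le2\eta|a|$. We stop, with $(a',b')$ as the ending.
- Otherwise $\eta|a|\le|a'|\le3\eta|a|$, and the error grows by at most $\eta^2|a|\le\eta|a'|$. We stop if the new length is at least $t$.

*Stages.* A stage consists of steps until $|a|$ has at least doubled. A completed stage multiplies $|a|$ by a factor in $[2,3]$.

We ensure that each stage begins with $r$-error at most $6\eta|a|$. If we stop during the stage, the error is then at most $7\eta|a|$. If the stage is completed, with the length growing from $\ell$ to $\ell'\ge2\ell$, the error is at most

$$6\eta\ell+\eta(\ell'-\ell)\le4\eta\ell'.$$

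After each completed stage we may therefore make an adjustment that adds $2\eta$ to the relative error. The adjustments lower $r$ to $\rho$.

*Adjustments.* Define the *color* of $a$ to consist of its final position, the map $g_a$, and the integer vector $\lfloor f_a/(\eta|a|)\rfloor$. Let $J$ be a computable bound on the number of colors.

(i) While $r>3^J\rho$, keep a list of prefixes of $a$ with distinct colors. Initially it contains only the path of length $\ell_0$. If the path $a$ at the end of a stage has a new color, append it to the list.

Otherwise $a$ has the color of a listed prefix $\bar a$. In that case delete the later entries of the list, leave $b$ unchanged, and replace

$$a\ \text{ by }\ \bar a,\qquad r\ \text{ by }\ \bar r=r|\bar a|/|a|.$$

Equality of colors makes $(\bar a,b)$ a pair. Its relative error is

$$\frac{\|f_{\bar a}-\bar rf_b\|}{|\bar a|}=\left\|\frac{f_{\bar a}}{|\bar a|}-\frac{rf_b}{|a|}\right\|\le\eta+4\eta.$$

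The list has at most $J$ entries, and consecutive lengths differ by a factor in $[2,3]$. So before the replacement $|a|\le3^J\ell_0$ and $2\le|a|/|\bar a|\le3^J$. It follows that $\rho<\bar r\le r/2$. Hence case (i) lasts for finitely many stages.

(ii) While $\rho<r\le3^J\rho$, replace $r$ by $\max\{\rho,(1-\eta)r\}$ after each stage. This adds at most $\eta r|b|\le2\eta|a|$ to the error. There are at most $J'=\lceil2J/\eta\rceil$ such stages.

(iii) Once $r=\rho$, make no adjustment.

Put $M=3^{J+J'}\ell_0$. Whenever $r>\rho$ we have $|a|\le M$. In case (iii) the length grows geometrically, so the construction stops. Every step begins with $|a|<t$, so the final length is at most $(1+3\eta)t\le2t$. All three properties follow. ∎

### C. Balancing the Excursions

Short excursions may have different ratios. We correct this by erasing some of them from the first path.

**Proposition 4.** Let $Z$ be closed, and let $z\in Z$ be a signature that is not a proper coarsening of any member of $Z$. Then $Z'=Z\setminus\{z\}$ is closed, and $\mathsf P(Z)$ implies $\mathsf P(Z')$.

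*Proof.* Closedness follows from the choice of $z$. Put $\eta=\varepsilon/52$, take $M$ from Proposition 3, and set

$$N_{Z'}(\varepsilon)=(n+1)M/\eta^2.$$

Fix $\rho$ and $t\ge N_{Z'}(\varepsilon)$. Every excursion for these parameters has $\rho$-error at most $14\eta t$. If $r=\rho$, this follows from property 1. Otherwise all entries of $f_a$ and $\rho f_b$ lie in $[0,2M]$.

*The construction.* We maintain a pair $(\alpha,\beta)$, initially empty, with $|\alpha|<t$. Take an excursion $(a,b)$ in its continuations. If $|\alpha a|\ge t$ or the signature of $\alpha a$ is in $Z'$, output $(\alpha a,\beta b)$. The first path of the output has length less than $3t$.

Otherwise $|a|<t$, so the excursion has an ending $(a',b')$. The signature of $\alpha a$ coarsens that of $a'$ and therefore lies in $Z$. It is not in $Z'$, so it equals $z$. By the choice of $z$, the paths $a'$ and $b'$ also have signature $z$.

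Number the excursions that do not cause an output as $(a_j,b_j)$, $j=0,1,\dots$, with ratios $r_j$ and endings $(a_j',b_j')$. Append excursion $0$ to both paths. From then on $\alpha$ has signature $z$. Call the intervals of $z$ *classes*.

Let $j\ge1$. Both $g_\alpha$ and $g_\alpha\circ g_{a_j}$ have the classes as their fibers. So $g_{a_j}$ induces an injective map from the classes to themselves. This map is nondecreasing, hence the identity. Consequently

$$g_{a_j}=g_{b_j}\text{ maps each class into itself},\qquad g_{\alpha a_j}=g_\alpha.\tag{3}$$

Both $(\alpha a_j,\beta b_j)$ and $(\alpha,\beta b_j)$ are therefore pairs with signature $z$. We always append $b_j$. We set $x_j=1$ if we also append $a_j$, and $x_j=0$ if we erase it.

*The choice of $x_j$.* Put $\theta_j=\rho/r_j$, and define the running sums

$$D=\sum_{j\ge1}(x_j-\theta_j)f_{a_j},\qquad L=\sum_{j\ge1}\theta_j|a_j|.$$

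If $x_j$ were $1$ with probability $\theta_j$, the expected increase of the squared Euclidean norm $\|D\|_2^2$ would be

$$\theta_j(1-\theta_j)\|f_{a_j}\|_2^2\le(n+1)M\theta_j|a_j|.$$

Here we used that $\theta_j=1$ or $|a_j|\le M$. Choose a value of $x_j$ for which the increase is at most this bound. At all times we then have

$$\|D\|\le\sqrt{(n+1)ML}\le\eta\sqrt{tL}.$$

The clock coordinate gives $L\le|\alpha|+\|D\|\le t+\eta\sqrt{tL}$. Hence

$$L\le2t,\qquad\|D\|\le2\eta t.\tag{4}$$

Each excursion with $j\ge1$ increases $L$ by at least $\rho$. So an output is eventually produced.

*The error.* If the first excursion causes the output, we are done. Otherwise consider $(\alpha,\beta)$ just before the last excursion, and put

$$E_1=f_\alpha-f_{a_0}-\sum_{j\ge1}x_jf_{a_j},\qquad E_2=f_\beta-\sum_{j\ge0}f_{b_j}.$$

Suppose a path finishes with an ending of signature $z$ and length $d$. All slots of one class have the same ancestor at the start of that ending. Their total costs therefore differ by at most $d$. By (2) and (3), appending the next retained excursion changes the cost vector by the cost vector of that excursion, up to an error of $d$. Each ending is charged in this way at most once. Thus

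$$\|E_1\|\le2\eta|\alpha|\le2\eta t,\qquad \rho\|E_2\|\le\sum_{j\ge0}\rho|b_j'|\le2\eta(|a_0|+L)\le6\eta t.$$

Property 1 of Proposition 3 and (4) give

$$\sum_{j\ge1}\|\theta_jf_{a_j}-\rho f_{b_j}\|=\sum_{j\ge1}\theta_j\|f_{a_j}-r_jf_{b_j}\|\le7\eta L\le14\eta t.$$

Finally,

$$f_\alpha-\rho f_\beta=(f_{a_0}-\rho f_{b_0})+D+\sum_{j\ge1}(\theta_jf_{a_j}-\rho f_{b_j})+E_1-\rho E_2.$$

The norm of this vector is at most $(14+2+14+2+6)\eta t$. The last excursion adds at most $14\eta t$. The output has $\rho$-error at most $52\eta t=\varepsilon t$. ∎

### D. Convergence of the Value

*Proof of Theorem 1.* Removing the signatures one at a time by Proposition 4 proves $\mathsf P(\emptyset)$. Let $\varepsilon<1/7$, let $k'\ge k\ge N_\emptyset(\varepsilon)/\varepsilon$, and put $\rho=k/k'$.

Take any compatible $\mathcal A,\mathcal B$. Concatenate pairs given by $\mathsf P(\emptyset)$, with accuracy $\varepsilon$ and target $\varepsilon k$, until first $|a|\ge(1-5\varepsilon)k$. Then $|a|\le(1-2\varepsilon)k$. Each piece has error at most $\varepsilon$ times the length of its first path. Hence

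$$\|f_a-\rho f_b\|\le\varepsilon k,\qquad(1-5\varepsilon)k\le|a|\le k,\qquad(1-6\varepsilon)k'\le|b|\le k'.\tag{5}$$

Consider optimal strategies for a horizon $j$, extended arbitrarily beyond it, and a path of length $j-d$ with $d\ge0$. If the path is consistent with Max's strategy, its payoff is at least $V(j)-d$, because a branch gains at most $d$ in the remaining rounds. If it is consistent with Min's strategy, its payoff is at most $V(j)$, because Max could freeze.

Let $\mathcal A$ come from Max's strategy for horizon $k$, and $\mathcal B$ from Min's strategy for horizon $k'$. Then (5) gives

$$V(k)-5\varepsilon k\le\rho V(k')+\varepsilon k.$$

Exchanging the players gives

$$\rho\bigl(V(k')-6\varepsilon k'\bigr)\le V(k)+\varepsilon k.$$

Therefore $|V(k)/k-V(k')/k'|\le7\varepsilon$. Rescaling $\varepsilon$ proves the theorem. ∎

## VI. Computation of the Rates and Synthesis of Supervisors

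### A. The Key Rate

**Proposition 5.** For every invariant $\mathcal U$ and every $U\in\mathcal U$, the limit

$$h(\mathcal U,U)=\lim_{T\to\infty}\frac1T\log K_{\mathcal U,U}(T)$$

exists. A modulus of convergence is computable, and the limit is computable to any precision.

*Proof.* Write $F(T)=\log K_{\mathcal U,U}(T)$. Given $\varepsilon>0$, choose $\ell\ge\log(4n)/\varepsilon$. By Proposition 2,

$$\left|\frac{F(k\ell)}{k\ell}-\frac B\ell\cdot\frac{V(k)}k\right|\le\varepsilon+\frac{B+\log(k\ell)+C}{k\ell}.$$

Apply Theorem 1 with tolerance $\varepsilon\ell/B$. We can then compute $k_1$ such that all the numbers $F(k\ell)/(k\ell)$ with $k\ge k_1$ are within $5\varepsilon$ of one another.

The function $F$ is nondecreasing. Since $V(k)\le k$, Proposition 2 also gives $F(T)=O(T)$ with a computable constant. So replacing a multiple $k\ell$ by any $T\in[k\ell,(k+1)\ell]$ widens this range by only $O(1/k)$. Thus $F(T)/T$ is a Cauchy sequence with a computable modulus. Each of its terms is computable by enumeration. ∎

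**Theorem 2.** For every enforceable plant there is a real number $h\ge0$ such that

$$H(T)=hT+o(T),\qquad\lambda(T)=2^{-hT+o(T)}.$$

Given the plant and a rational $\varepsilon>0$, one can compute $h$ within $\varepsilon$. One can also compute a horizon beyond which both $o(T)$ terms have absolute value at most $\varepsilon T$.

*Proof.* Let $h$ be the minimum of $h(\mathcal W,U)$ over the initial supports $U\in\mathcal W$. Inequality (1) and Proposition 5 give the assertions about $H$. Proposition 1 gives those about $\lambda$. ∎

### B. Synthesis of Streaming Supervisors

**Theorem 3.** For every enforceable plant,

$$R^*=\min_{\mathcal U}\ \max_{U\in\mathcal U}\ h(\mathcal U,U),\tag{6}$$

where $\mathcal U$ ranges over the invariant families of safe supports that contain an initial support. In particular, $R^*$ is computable to any precision. For every rational $\varepsilon>0$, one can synthesize a finite-state opaque streaming supervisor of rate at most $R^*+\varepsilon$.

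*Proof.* Let $R_0$ denote the right side of (6). It is computable to any precision by Proposition 5.

Take an opaque streaming supervisor of rate $R$, and let $\mathcal U$ be the family of its supports. This family is invariant, consists of safe supports, and contains an initial support. Let $U$ be the support at a string $s$. During the next $T$ observations the supervisor has at most $2^{R(|s|+T)+C}$ distinct behaviors. Their continuations after $s$ show that

$$\log K_{\mathcal U,U}(T)\le R(|s|+T)+C.$$

Hence $h(\mathcal U,U)\le R$ for every $U\in\mathcal U$, and $R^*\ge R_0$.

For the converse and the synthesis, proceed as follows.

1. Compute a rational $R$ with $R_0<R<R_0+\varepsilon$.
2. Search for a family $\mathcal U$ as in (6) and integers $T\ge1$ and $0\le d\le RT$ such that $K_{\mathcal U,U}(T)\le2^d$ for all $U\in\mathcal U$. The search terminates by Proposition 5.
3. For each $U\in\mathcal U$, store a set $\Pi_U$ of at most $2^d$ resolvers of depth $T$ that witnesses this bound.

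The supervisor first uses $n$ bits to select an element of a fixed initial support in $\mathcal U$, in such a way that every element can be selected. It then works in periods of $T$ observations. At the start of a period it knows the current support $U$ and its own state $q\in U$. It reads $d$ fresh bits and maps them surjectively onto the members of $\Pi_U$ that start at $q$. It follows the selected resolver for that period.

Every $q\in U$ occurs for some stream, and the fresh bits are unconstrained. So the supports during the period are exactly those of $\Pi_U$. They lie in $\mathcal U$, and the supervisor can compute them from the observations. In particular they are safe, and the next period begins under the same conditions.

The supervisor stores only $U$, the selected resolver and the observations of the current period. Its decision after $j$ observations uses at most $n+d+Rj$ bits. This proves $R^*\le R_0+\varepsilon$ and the synthesis claim. ∎

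**Remark 1.** With fair bits, the synthesized supervisor has deniability at least $2^{-RT'-O(1)}$ at every horizon $T'$. In particular, $h\le R^*$.

**Remark 2.** Propositions 2 and 5 do not use the meaning of safety. Thus Theorem 3 and the key-length part of Theorem 2 remain valid under additional constraints on supports, provided the constrained problem is solvable. One may forbid illegal plant states. One may also require the observation language to lie between two prefix-closed regular languages, by running their automata alongside $Q$.

### C. Impossibility of Exact Comparison

We use the following result [21]. Consider a probabilistic finite automaton whose transition probabilities lie in $\{0,1/2,1\}$, and let $\mathcal P(w)$ be its acceptance probability on $w$. It is undecidable whether some word satisfies $\mathcal P(w)>1/2$.

**Theorem 4.** It is undecidable whether a given enforceable plant has $h\le1$.

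*Proof.* Take such an automaton, with alphabet $\Lambda$ and initial state $y_0$. Add a letter $\#$. For a state $y$, a letter $\sigma$ and $x\in\mathbb Z_4$, define a partial function $\phi(y,\sigma,x)$ as follows.

- For $\sigma\in\Lambda$, the values at $x=0,1$ are the two equiprobable successors of $y$, which may coincide. The values at $x=2,3$ are undefined.
- For $\sigma=\#$, the value is $y_0$ if $x=0$, or if $y$ is rejecting and $x\in\{1,2\}$. Otherwise it is undefined.

Let $p(w)$ be the probability that iterating $\phi$ from $y_0$ along $w$, with independent uniform values of $x$, stays defined. For $w=w_1\#\cdots w_k\#w_{k+1}$ with $w_i\in\Lambda^*$,

$$p(w)=2^{-|w_{k+1}|}\prod_{i=1}^k2^{-|w_i|}\left(\frac34-\frac{\mathcal P(w_i)}2\right)>0.\tag{7}$$

We simulate the random values by adding a choice of the supervisor to a choice of the environment, a device also used in [22]. The plant has non-secret states $y$ and $(y,i)$ for $i\in\mathbb Z_4$, and secret states $\mathsf{sec}$ and $\mathsf{err}$. Its initial state is $y_0$. Its transitions are

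$$y\xrightarrow{c_i}(y,i),\qquad(y,i)\xrightarrow{(\sigma,j)}\phi(y,\sigma,i+j)\ \text{ when defined},$$

$$(y,i)\xrightarrow{c_{i'}}\mathsf{err}\ \text{ for }i'\ne i,\qquad\mathsf{err}\xrightarrow{\mathsf{alarm}}\mathsf{err},\qquad y_0\xrightarrow{u}\mathsf{sec}\xrightarrow{(\sigma,j)}\mathsf{sec},$$

where $j\in\mathbb Z_4$. Only the $c_i$ are controllable. Only the events $(\sigma,j)$ and $\mathsf{alarm}$ are observable.

Every string of events $(\sigma,j)$ occurs through $\mathsf{sec}$. Suppose the supervisor enables one uniformly random $c_i$ after each observation, and also initially. No alarm can occur. A string whose first components spell $w$ has an innocent explanation with probability $p(w)$. Hence the plant is enforceable, and $\lambda(T)\ge\min_{|w|\le T}p(w)$.

Conversely, take a distribution with positive deniability at horizon $T$. Its supervisors cannot generate an alarm within $T$ observations. So before the horizon they enable at most one $c_i$ whenever their estimate contains a non-secret state. Fix $w$ with $|w|\le T$ and draw the second components $j$ independently and uniformly. Each sum $i+j$ is then uniform given the past. Each of these supervisors therefore permits an innocent explanation with probability at most $p(w)$. Averaging over the distribution yields

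$$\lambda(T)=\min_{|w|\le T}p(w).$$

If $\mathcal P(w)\le1/2$ for every $w\in\Lambda^*$, then (7) gives $\lambda(T)\ge2^{-T}$, so $h\le1$. If $\mathcal P(w)>1/2$ for some $w$, then $p((w\#)^k)=(\theta2^{-|w\#|})^k$ with $\theta<1$, so $h>1$. ∎

## VII. Conclusion

Whenever non-deterministic supervision in the model of [1] can enforce opacity, its cost in secret bits has a well-defined rate. The same number governs the decay of plausible deniability. This rate and the optimal streaming rate can be computed to any precision, and finite-state supervisors come arbitrarily close to the latter. Comparing the key rate exactly with a threshold is undecidable.

The algorithms establish computability only. The induction in Section V adds exponentials for each signature, so the resulting bound is non-elementary in the size of the plant. We have not proved a matching lower bound, and we do not determine the order of the $o(T)$ term. Whether the rates can be approximated in elementary time is a natural next question.

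## References

[1] Y. Xie, X. Yin and S. Li, "Opacity enforcing supervisory control using non-deterministic supervisors," arXiv:2010.10149, 2020.

[2] J. Bryans, M. Koutny, L. Mazaré and P. Ryan, "Opacity generalised to transition systems," *Int. J. Information Security*, vol. 7, 2008.

[3] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[4] J. Dubreil, P. Darondeau and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[5] X. Yin and S. Lafortune, "A uniform approach for synthesizing property-enforcing supervisors for partially-observed discrete-event systems," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[6] B. Cui, Z. Ma, A. Giua and X. Yin, "Opacity enforcing supervisory control with a priori unknown supervisors," arXiv:2604.04070, 2026.

[7] B. Ziliotto, "Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim vₙ," *Annals of Probability*, vol. 44, 2016.

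[8] B. Bérard, J. Mullins and M. Sassolas, "Quantifying opacity," arXiv:1301.6799, 2013.

[9] B. Bérard, K. Chatterjee and N. Sznajder, "Probabilistic opacity for Markov decision processes," *Information Processing Letters*, vol. 115, 2015.

[10] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. A. Godbole, "Controlling a population," *Logical Methods in Computer Science*, vol. 15, 2019.

[11] E. Hazard, O. Idir and D. Kuperberg, "Explorable parity automata," arXiv:2410.23187.

[12] S. Paul, D. Purser, S. Schewe, Q. Tang, P. Totzke and D.-D. Yen, "Resolving nondeterminism by chance," *CONCUR*, 2025; arXiv:2504.10234.

[13] T. Colcombet and L. Daviaud, "Approximate comparison of functions computed by distance automata," *Theory of Computing Systems*, vol. 58, 2016.

[14] L. Daviaud, P. Guillon and G. Merlet, "Comparison of max-plus automata and joint spectral radius of tropical matrices," *MFCS*, 2017.

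[15] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," *CSL*, 2010.

[16] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, vol. 8, 1979.

[17] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Mathematics*, vol. 6, 1956.

[18] D. Muller and P. Schupp, "Simulating alternating tree automata by nondeterministic automata: New results and new proofs of the theorems of Rabin, McNaughton and Safra," *Theoretical Computer Science*, vol. 141, 1995.

[19] R. McEliece and E. Posner, "Hide and seek, data storage, and entropy," *Annals of Mathematical Statistics*, vol. 42, 1971.

[20] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, vol. 39, 1991.

[21] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," *ICALP*, 2010.

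[22] K. Chatterjee, L. Doyen, H. Gimbert and T. Henzinger, "Randomness for free," *Information and Computation*, vol. 245, 2015.
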